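# Trading Layers for Arity in Stratified Epistemic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic splitting lets us evaluate a stratified epistemic logic program layer by layer. We ask how many layers are needed. We consider function-free disjunctive programs, stratified by predicates, over finite databases with no built-in order, under any semantics satisfying supra-ASP and epistemic splitting. The *profile* of a program bounds, for each layer, the arity of the predicates that higher layers query. We prove that all programs of profile $\lambda$ can be rewritten, with auxiliary predicates, into profile $\mu$ whenever $\mu$ dominates (weakly majorises) $\lambda$. Unless the polynomial hierarchy collapses, this is possible in no other case. In particular, one split always suffices, whereas, under the same assumption, no number of layers makes up for lowering the largest arity. These results follow from an exact characterisation of each profile in terms of the orbits of the automorphism group of the database.

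## 1 Introduction

Epistemic logic programs (Gelfond 1991) extend Answer Set Programming (ASP) with *subjective literals* $\mathbf{K}\,l$ and $\mathbf{M}\,l$, which ask whether $l$ holds in all or in some stable models. Their semantics is still disputed. To compare the proposals, Cabalar, Fandinno and Fariñas del Cerro (2021) introduced *epistemic splitting*: if the top of a program consults the bottom only through subjective literals, then the bottom can be solved first. They proved this property for Gelfond's original semantics, and Fandinno (2019) proved it for Founded Autoepistemic Equilibrium Logic. Repeated splitting takes a finite *epistemically stratified* program apart into ordinary ASP programs. All semantics that extend ASP and satisfy splitting therefore agree on these programs.

This raises the question of what each further split contributes. For Datalog with stratified negation, no fixed number of strata suffices (Kolaitis 1991), and one might expect a similar hierarchy here.

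In this paper we answer the question for function-free disjunctive programs over finite databases. We describe a program with $k$ splits by a *profile* $\lambda=(r_1,\dots,r_k)$, where $r_i$ bounds the arity of the predicates of layer $i$ that occur in subjective literals. A profile $\mu$ *dominates* $\lambda$ if, for every $j$, the $j$ largest entries of $\mu$ sum to at least as much as the $j$ largest entries of $\lambda$. We show that in this case every program of profile $\lambda$ has a counterpart of profile $\mu$ with the same world view on every database, up to auxiliary predicates. If $\mu$ does not dominate $\lambda$, such a translation would collapse the polynomial hierarchy.

The reason is that the power of a layer depends on the symmetries of the input. Let $\mathrm{orb}_r(D)$ be the number of orbits of $r$-tuples under the automorphisms of a database $D$. We prove that the properties expressible by world view existence with profile $\lambda$ are exactly those decidable in polynomial time with free use of an NP oracle and
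$$\log_2 \mathrm{orb}_{r_1}(D)+\dots+\log_2 \mathrm{orb}_{r_k}(D)+O(1)$$
calls to a $\Sigma_2^p$ oracle.

The closest earlier work concerns generalised quantifiers. On *ordered* structures, nested NP quantifiers collapse to a normal form and capture polynomial time with logarithmically many NP calls (Stewart 1993; Gottlob 1997). Eiter, Gottlob and Veith (1997) studied logic program modules as quantifiers of this kind. Gottlob (1997) and Dawar, Gottlob and Hella (1998) showed that such capturing results are unlikely to hold without an order, because a very symmetric structure leaves a formula few distinct oracle questions to ask. Our characterisation measures this effect on every database. We also use two standard techniques from the theory of bounded queries: counting positive oracle answers (see Beigel 1991) and the hard/easy argument of Kadin (1988). Eiter, Fichte, Hecher and Woltran (2024) determined the complexity of general non-ground epistemic programs. To our knowledge, neither the orbit characterisation nor the dominance criterion has appeared before.

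Section 2 explains the idea on an example, and Section 3 gives the background. Section 4 defines profiles and Section 5 determines their expressive power. Section 6 proves the main theorem, and Section 7 draws its consequences.

## 2 Motivation

The following is a variation on Gelfond's scholarship example.

**Example 1.** A database records which students have *good* or *excellent* reports. Eligibility is decided by
$$\mathit{fair}(X)\vee \mathit{high}(X)\leftarrow \mathit{good}(X)\qquad \mathit{high}(X)\leftarrow \mathit{excellent}(X)\qquad \mathit{eligible}(X)\leftarrow \mathit{high}(X)$$
Good students not known to be eligible are interviewed in the morning or in the afternoon, subject to restrictions also stored in the database:
$$\mathit{am}(X)\vee \mathit{pm}(X)\leftarrow \mathit{good}(X),\ \mathrm{not}\ \mathbf{K}\,\mathit{eligible}(X)$$
$$\bot\leftarrow \mathit{clash}(X,Y),\mathit{am}(X),\mathit{am}(Y)\qquad\quad \bot\leftarrow \mathit{busy}(X),\mathit{pm}(X)$$
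Finally, a student is told to come early if every timetable requires it:
$$\mathit{early}(X)\leftarrow \mathbf{K}\,\mathit{am}(X)$$
The program has two splits, each crossed by a unary predicate, so it has profile $(1,1)$. ∎

Suppose we want to merge the first two layers by a method that works whatever rules they contain. An ordinary program can confirm that a student is possibly ineligible by exhibiting a stable model. It has no evident way to confirm that it has found *all* such students, and an incomplete list gives the wrong timetables.

The usual remedy is to count. Record how many possibilities were confirmed in the first layer and how many, given those, in the second. The lexicographically largest pair of counts belongs to the correct evaluation. If the students are ordered, this pair can be passed upwards through binary predicates.

Without an order, the answers to subjective literals are invariant under all symmetries of the database. If all students look alike, a binary predicate transmits only a constant number of bits. In that case, however, a unary query also has only two possible answers. This suggests counting orbits of students instead of students. A pair of such counts fits into binary predicates because $\mathrm{orb}_1(D)^2\le \mathrm{orb}_2(D)$. We will see that inequalities of this kind govern all translations between profiles.

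## 3 Background of Epistemic Splitting and Disjunctive Queries

An *objective literal* is $a$, $\mathrm{not}\ a$ or $\mathrm{not}\ \mathrm{not}\ a$, for an atom $a$. A *subjective literal* is $\mathbf{K}\,l$ or $\mathbf{M}\,l$, possibly preceded by $\mathrm{not}$, with $l$ objective. The head of a rule is a possibly empty disjunction of atoms. Its body consists of literals and truth constants. A program is *objective* if it has no subjective literals, and $\mathrm{SM}[\Gamma]$ is the set of stable models of a ground objective program $\Gamma$.

In a non-empty set $\mathbb{W}$ of interpretations, $\mathbf{K}\,l$ is true if all members satisfy $l$, and $\mathbf{M}\,l$ is true if some member does. We write
$$\mathbb{W}\sqcup\mathbb{W}'=\{I\cup I'\mid I\in\mathbb{W},\ I'\in\mathbb{W}'\}.$$
A *semantics* assigns to each ground program some non-empty sets of interpretations, its *world views*. **Throughout, we fix a semantics with the following two properties** (Cabalar et al. 2021).

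**Property 1 (Supra-ASP).** An objective program $\Gamma$ has $\mathrm{SM}[\Gamma]$ as its only world view if this set is non-empty, and has no world view otherwise.

**Property 2 (Epistemic splitting).** Let $B$ and $T$ be disjoint ground programs. Let $U$ be a set of atoms that includes those of $B$ and whose members occur in $T$ only within subjective literals. Then the world views of $B\cup T$ are exactly the sets $\mathbb{W}_b\sqcup\mathbb{W}_t$ where $\mathbb{W}_b$ is a world view of $B$, and $\mathbb{W}_t$ is a world view of the program obtained from $T$ by replacing each subjective literal over $U$ with its truth value in $\mathbb{W}_b$.

Our programs with variables are finite and have no function symbols or constants. They use *database predicates*, namely equality and those of a finite signature $\sigma$, and *program predicates*. Database predicates occur only in objective body literals. A *database* $D$ is a finite $\sigma$-structure with a non-empty domain. No order is assumed.

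The ground program $\Pi(D)$ is obtained by instantiating the variables of $\Pi$ over the domain in all ways and replacing database literals with their truth values. For a set $\omega$ of predicates, $\mathbb{W}|_\omega$ is the result of restricting each member of $\mathbb{W}$ to $\omega$-atoms. In complexity statements, the program is fixed and the database is the input.

We use two published results about the class $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$.

**Theorem 1 (From Eiter, Gottlob and Mannila 1997).** *For every isomorphism-closed class $\mathcal{C}\in\Sigma_2^p$ of databases there is an objective program $P$, with an atom* goal, *such that $D\in\mathcal{C}$ iff some stable model of $P(D)$ contains* goal.

**Theorem 2 (From Yap 1983).** *If $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$, then the polynomial hierarchy collapses to $\Sigma_4^p$.*

We need Theorem 1 in a form with inputs and outputs.

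**Lemma 1.** *Let $\iota$ and $\omega$ be disjoint finite sets of program predicates. Let $\mathcal{C}\in\Sigma_2^p$ be an isomorphism-closed class of triples $(D,J,O)$, where $J$ and $O$ are sets of ground $\iota$-atoms and $\omega$-atoms over $D$. Then some objective program $P$ satisfies, for all $D$ and $J$,*
$$\mathrm{SM}[P(D)\cup J]\,|_\omega=\{O\mid (D,J,O)\in\mathcal{C}\}.$$

*Proof.* Regard the triples as databases and take the program of Theorem 1, in which the predicates of $\iota\cup\omega$ occur only in bodies. Add the constraint $\bot\leftarrow\mathrm{not}\ \mathit{goal}$ and, for each $o\in\omega$, a rule $o(\bar X)\vee o'(\bar X)$ with $o'$ fresh. These disjunctions and the facts $J$ form the bottom of an ordinary splitting, with one stable model for each $O$. By the splitting theorem of Lifschitz and Turner (1994), that model extends to a stable model of the whole program iff $(D,J,O)\in\mathcal{C}$. ∎

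For a group $G$ of permutations of a finite non-empty set, let $\mathrm{orb}_r(G)$ be its number of orbits on $r$-tuples. Then $1=\mathrm{orb}_0(G)\le \mathrm{orb}_1(G)\le\cdots$. We abbreviate $\mathrm{orb}_r(\mathrm{Aut}(D))$ as $\mathrm{orb}_r(D)$. The next lemma is folklore.

**Lemma 2.** *Fix $r$. In polynomial time with an NP oracle, one can compute the orbits of $r$-tuples of $D$ and number them $0,\dots,\mathrm{orb}_r(D)-1$ in a way preserved by isomorphisms. One can also compute a copy of $D$ that depends only on its isomorphism type.*

*Proof.* Each ordering of the domain yields a string encoding $(D,\bar c)$. Call the lexicographically least of these the *key* of $\bar c$. Whether some encoding begins with a given prefix is an NP question, so keys can be computed bit by bit. Keys are preserved by isomorphisms, and two tuples of $D$ have the same key iff they lie in the same orbit. Number the keys in increasing order. The key of the empty tuple encodes the required copy. ∎

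## 4 Profiles of stratified programs

We apply epistemic stratification to predicates, and keep track of the arities that cross each split.

**Definition 1 (Profile).** A *profile* is a non-empty sequence $\lambda=(r_1,\dots,r_k)$ of positive integers. A program $\Pi$ *has profile* $\lambda$ if its rules can be divided into layers $\Pi_1,\dots,\Pi_{k+1}$, and its program predicates into disjoint sets $\tau_1,\dots,\tau_{k+1}$, so that:

1. the program predicates in heads and objective body literals of $\Pi_i$ belong to $\tau_i$;
2. the predicates in subjective literals of $\Pi_i$ belong to $\tau_1\cup\dots\cup\tau_{i-1}$;
3. for $i\le k$, each predicate of $\tau_i$ that is *queried*, that is, occurs in a subjective literal, has arity at most $r_i$. ∎

Layers may be empty, and unqueried predicates may have any arity. We write $|\lambda|=\sum_i r_i$ and $\mathrm{orb}_\lambda=\prod_i \mathrm{orb}_{r_i}$.

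Fix such a program and a database $D$. Let $Q_i$ consist of $\top$ and the ground literals $a$ and $\mathrm{not}\ a$ for the queried predicates of $\tau_i$. In particular, $Q_{k+1}=\{\top\}$. A *report* is a sequence $S=(S_1,\dots,S_{k+1})$ with $S_i\subseteq Q_i$. It lists what is claimed to be possible in each layer.

A report evaluates the subjective literals on an atom $a$ of layer $j$ as follows:

- $\mathbf{M}\,a$ is true iff $a\in S_j$, and $\mathbf{M}\,\mathrm{not}\ a$ is true iff $(\mathrm{not}\ a)\in S_j$;
- $\mathbf{K}\,a$ is true iff $(\mathrm{not}\ a)\notin S_j$, and $\mathbf{K}\,\mathrm{not}\ a$ is true iff $a\notin S_j$;
- under a modal operator $\mathrm{not}\ \mathrm{not}\ a$ is read as $a$, and an outer $\mathrm{not}$ reverses the value.

Let $\Pi_i^S$ be the objective program obtained from $\Pi_i(D)$ by this evaluation. Let $F_i(S)$ be the set of elements of $Q_i$ that hold in some stable model of $\Pi_i^S$. Both depend only on $S_1,\dots,S_{i-1}$. Hence there is exactly one report $R$ with $R_i=F_i(R)$ for all $i$, which we call the *true report*.

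**Proposition 1.** *Let $\mathrm{WV}(\Pi,D)=\mathrm{SM}[\Pi_1^R]\sqcup\dots\sqcup\mathrm{SM}[\Pi_{k+1}^R]$. If $\top\in R_i$ for all $i$, this set is the unique world view of $\Pi(D)$. Otherwise it is empty and $\Pi(D)$ has no world view.*

*Proof.* The $i$-th factor is non-empty iff $\top\in R_i$. A ground rule shared by two layers is a constraint that $R$ reduces to truth constants. Keeping only its first occurrence does not change the product, so we may assume that the ground layers are disjoint.

We prove the corresponding claim for the first $i$ layers by induction. For $i=1$ it is Property 1. For the step, apply Property 2 with the first $i$ layers as $B$, the atoms of $\tau_1\cup\dots\cup\tau_i$ as $U$, and $\Pi_{i+1}(D)$ as $T$. If $B$ has no world view, neither has $B\cup T$. Otherwise its world view $\mathbb{W}_b$ is the product of $i$ non-empty factors over disjoint atoms. For $j\le i$, a literal of $Q_j$ then holds in some member of $\mathbb{W}_b$ iff it belongs to $R_j$. So $T$ simplifies to $\Pi_{i+1}^R$, and Property 1 applies. ∎

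**Definition 2 (Simulation).** Let $\Pi$ and $\Pi'$ be programs with profiles, and let $\omega$ be the set of program predicates of $\Pi$. Then $\Pi'$ *simulates* $\Pi$ if $\mathrm{WV}(\Pi',D)|_\omega=\mathrm{WV}(\Pi,D)$ for every database $D$. ∎

## 5 The expressive power of a profile

We show that the lower layers of a program amount to the computation of a single number.

**Definition 3 (Score and decoder).** A *score* is an isomorphism-invariant function $h$ from databases to natural numbers such that $\{(D,j)\mid h(D)\ge j\}\in\Sigma_2^p$. It is *$\lambda$-bounded* if there is an integer $C$ with $h(D)<C\cdot\mathrm{orb}_\lambda(D)$ for all $D$.

A *decoder* for a finite set $\omega$ of predicates is an isomorphism-closed $\Sigma_2^p$ class of triples $(D,j,O)$, where $j$ is a natural number and $O$ is a set of ground $\omega$-atoms over $D$. ∎

**Theorem 3.** *Let $V$ assign to each database $D$ a possibly empty set $V(D)$ of sets of ground $\omega$-atoms. The following are equivalent.*

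- *(a) Some program $\Pi$ of profile $\lambda$ satisfies $\mathrm{WV}(\Pi,D)|_\omega=V(D)$ for all $D$.*
- *(b) Some $\lambda$-bounded score $h$ and decoder $\mathcal{E}$ satisfy $V(D)=\{O\mid (D,h(D),O)\in\mathcal{E}\}$ for all $D$.*

*Moreover, $h$ can then be chosen so that $h(D)$ is odd iff $V(D)\ne\emptyset$.*

### 5.1 From programs to scores

*Proof that (a) implies (b) and the last claim.* The group $\mathrm{Aut}(D)$ acts on each $Q_i$, fixing $\top$. Call a report $S$ *sound* if, for every $i$, the set $S_i$ is a union of orbits and $S_i\subseteq F_i(S)$.

The true report is sound. Indeed, if $R_1,\dots,R_{i-1}$ are unions of orbits, then every automorphism maps $\Pi_i^R$ onto itself. It therefore permutes the stable models of that program and preserves $R_i$.

Let $n_i$ be the number of orbits in $Q_i$. For sound $S$, let $\|S_i\|$ be the number of orbits in $S_i$, and put
$$\mathrm{val}(S)=2\sum_{i=1}^{k+1}\|S_i\|\prod_{j>i}(n_j+1)\;+\;\varepsilon(S),$$
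where $\varepsilon(S)$ is $1$ if every $S_i$ contains $\top$, and $0$ otherwise. We claim that
$$\mathrm{val}(S)<\mathrm{val}(R)\quad\text{for every sound }S\neq R.\tag{1}$$
Let $i$ be least with $S_i\ne R_i$. Then $F_i(S)=F_i(R)=R_i$, so $S_i\subsetneq R_i$ and $\|S_i\|<\|R_i\|$. The sum in the definition of $\mathrm{val}$ is a number in mixed radix with digits $\|S_1\|,\dots,\|S_{k+1}\|$. It is thus smaller for $S$ than for $R$ by at least one, which gives (1).

Define $h(D)=\mathrm{val}(R)$. This function is isomorphism-invariant, and by Proposition 1 it is odd iff there is a world view. We have $h(D)<2\prod_i(n_i+1)$, with $n_{k+1}=1$ and $n_i\le 1+2|\tau_i|\,\mathrm{orb}_{r_i}(D)$ for $i\le k$. So $h(D)<C\cdot\mathrm{orb}_\lambda(D)$ for a constant $C$.

Soundness of a report can be verified in $\Sigma_2^p$. Compute the orbits by Lemma 2. For each element of each $S_i$, guess an interpretation satisfying it, and check with the oracle that this is a stable model of $\Pi_i^S$. By (1), $h(D)\ge j$ iff some sound report has value at least $j$. Hence $h$ is a $\lambda$-bounded score.

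Let $\mathcal{E}$ contain $(D,j,O)$ iff some sound report $S$ has $\mathrm{val}(S)=j$ and
$$O\in\big(\mathrm{SM}[\Pi_1^S]\sqcup\dots\sqcup\mathrm{SM}[\Pi_{k+1}^S]\big)|_\omega .$$
This is a decoder. For $j=h(D)$, inequality (1) forces $S=R$, and (b) follows. ∎

### 5.2 From scores to programs

*Proof that (b) implies (a).* Each of the first $k$ layers will compute one digit of the score. Put $b_i=C\cdot\mathrm{orb}_{r_i}(D)$. For digits $0\le x_i<b_i$, write
$$\langle x_1,\dots,x_k\rangle=\sum_i x_i\prod_{j>i}b_j .$$
Since $h(D)<\prod_i b_i$, there are unique digits with $h(D)=\langle d_1,\dots,d_k\rangle$.

For $i\le k$, take fresh predicates $p_{i,0},\dots,p_{i,C-1}$ of arity $r_i$. Give the atom $p_{i,e}(\bar c)$ the number $e\cdot\mathrm{orb}_{r_i}(D)+\nu$, where $\nu$ is the number of the orbit of $\bar c$ from Lemma 2. Every number below $b_i$ is used. Let $\mathrm{code}_i(x)$ be the set of these atoms with number less than $x$. Distinct digits have distinct codes, and codes can be recognised and decoded in polynomial time with an NP oracle.

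Each layer $j>i$ has private copies $p^j_{i,e}$ of these predicates, defined by the rules
$$p^j_{i,e}(\bar X)\leftarrow\mathbf{M}\,p_{i,e}(\bar X).\tag{2}$$
The rest of each layer is an objective program from Lemma 1, with the layer's copies as inputs and with fresh auxiliary predicates.

- Layer $i\le k$ has the outputs $p_{i,e}$. It accepts $(D,J,O)$ iff $J$ codes digits $x_1,\dots,x_{i-1}$ and $O=\mathrm{code}_i(x)$ for a digit $x$ with $\langle x_1,\dots,x_{i-1},x,0,\dots,0\rangle\le h(D)$.
- Layer $k+1$ has the outputs $\omega$. It accepts $(D,J,O)$ iff $J$ codes digits $x_1,\dots,x_k$ and $(D,\langle x_1,\dots,x_k\rangle,O)\in\mathcal{E}$.

These classes are isomorphism-closed and belong to $\Sigma_2^p$. The only subjective literals are those in (2), so the program has profile $\lambda$.

We show by induction that, for $i\le k$, the atoms in $R_i$ are exactly those of $\mathrm{code}_i(d_i)$. By the induction hypothesis, the instances of (2) in $\Pi_i^R$ reduce to facts coding $d_1,\dots,d_{i-1}$ and to rules with body $\bot$. The outputs of the stable models of $\Pi_i^R$ are therefore $\mathrm{code}_i(0),\dots,\mathrm{code}_i(d_i)$, whose union is $\mathrm{code}_i(d_i)$.

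The last layer thus receives the digits of $h(D)$, and its outputs are the members of $V(D)$. All lower layers have stable models, so $\mathrm{WV}(\Pi,D)|_\omega=V(D)$. ∎

### 5.3 Counting oracle calls

We say that a program *defines* the class of databases on which it has a world view.

**Corollary 1.** *An isomorphism-closed class of databases is defined by a program of profile $\lambda$ iff it is decided by a polynomial-time algorithm with unrestricted use of an NP oracle and at most $\log_2\mathrm{orb}_\lambda(D)+O(1)$ calls to a $\Sigma_2^p$ oracle.*

*Proof.* Given a program, take the score $h$ from the last claim of Theorem 3. Compute its bound by Lemma 2, find $h(D)$ by binary search, and accept iff it is odd.

Conversely, let the algorithm make at most $n=\lfloor\log_2\mathrm{orb}_\lambda(D)\rfloor+c$ calls to the $\Sigma_2^p$ oracle. Run it on the copy of $D$ from Lemma 2. Append zeros to its sequence of $\Sigma_2^p$ answers to reach length $n$, and let $h(D)$ be this string read in binary. Then $h(D)<2^c\,\mathrm{orb}_\lambda(D)$.

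For any $w\in\{0,1\}^n$, we can run the algorithm with $w$ as its $\Sigma_2^p$ answers, stopping if it exceeds its bounds. Call $w$ *justified* if each $1$ in $w$ answers a call that is made in this run and whose correct answer is positive. This is a $\Sigma_2^p$ condition. The true string is justified, and any other justified string has a $0$ where it first differs from the true one. So $h(D)$ is the largest value of a justified string, and $h$ is a score.

Now apply Theorem 3 with $\omega=\emptyset$, letting the decoder contain $(D,j,\emptyset)$ iff $j<2^n$ and the run with answers $j$ accepts. ∎

For instance, a directed cycle on $n$ vertices has $\mathrm{orb}_r=n^{r-1}$. On these inputs, any fixed number of layers queried through unary predicates corresponds to $O(1)$ calls, while profile $(2)$ corresponds to $\log_2 n+O(1)$ calls.

## 6 Comparing profiles

**Definition 4 (Dominance).** Let $\mathrm{top}_j(\lambda)$ be the sum of the $j$ largest entries of $\lambda$, counting missing entries as $0$. We say that $\mu$ *dominates* $\lambda$, written $\lambda\trianglelefteq\mu$, if $\mathrm{top}_j(\lambda)\le\mathrm{top}_j(\mu)$ for all $j$. ∎

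For example, $(1,1,1,1)\trianglelefteq(2,2)\trianglelefteq(3,1)\trianglelefteq(4)$, while $(2)$ and $(1,1,1)$ are incomparable.

We use a standard reformulation. For an integer $t\ge0$, put $\mathrm{ex}_t(\lambda)=\sum_i(r_i-t)_+$, where $x_+=\max(x,0)$. Then
$$\mathrm{ex}_t=\max_{j\ge0}(\mathrm{top}_j-jt)\qquad\text{and}\qquad\mathrm{top}_j=\min_{t\ge0}(\mathrm{ex}_t+jt).$$
Hence $\lambda\trianglelefteq\mu$ iff $\mathrm{ex}_t(\lambda)\le\mathrm{ex}_t(\mu)$ for all $t\ge0$.

**Lemma 3.** *We have $\lambda\trianglelefteq\mu$ iff $\mathrm{orb}_\lambda(G)\le\mathrm{orb}_\mu(G)$ for every group $G$ of permutations of a finite non-empty set.*

*Proof.* Let $\mathrm{fix}(g)$ be the number of points fixed by $g$. By Burnside's lemma, with $0^0=1$,
$$\mathrm{orb}_r(G)=\frac1{|G|}\sum_{g\in G}\mathrm{fix}(g)^r .$$
The Cauchy–Schwarz inequality gives $\mathrm{orb}_r^2\le\mathrm{orb}_{r-1}\mathrm{orb}_{r+1}$ for $r\ge1$. Put $\varphi(r)=\log\mathrm{orb}_r(G)$. The numbers $w_0=\varphi(1)$ and $w_t=\varphi(t+1)-2\varphi(t)+\varphi(t-1)$, for $t\ge1$, are therefore non-negative. Since $\varphi(0)=0$, we have $\varphi(r)=\sum_t w_t(r-t)_+$, and so
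$$\log\mathrm{orb}_\lambda(G)=\sum_{t\ge0}w_t\,\mathrm{ex}_t(\lambda).$$
The same holds for $\mu$, which proves the implication from left to right.

Now suppose that $\mathrm{ex}_t(\lambda)>\mathrm{ex}_t(\mu)$ for some $t$. Let $l$ be the length of $\mu$, take an integer $q>6^l$, and put $n=q^t$. Let $G$ be the symmetric group on $n$ positions, acting on the words of length $n$ over $q$ letters.

An $r$-tuple of words is a word of length $n$ over $N=q^r$ letters, and its orbit is determined by how often each letter occurs. Thus $\mathrm{orb}_r(G)=\binom{n+N-1}{n}$. If $r<t$, then $N<n$ and this number lies between $1$ and $4^n$. If $r\ge t$, then $N\ge n$ and
$$(N/n)^n\le\binom Nn\le\mathrm{orb}_r(G)\le\binom{2N}{n}\le(6N/n)^n .$$
In both cases,
$$q^{n(r-t)_+}\le\mathrm{orb}_r(G)\le6^nq^{n(r-t)_+}.$$
Multiplying these bounds gives $\mathrm{orb}_\lambda(G)/\mathrm{orb}_\mu(G)\ge(q/6^l)^n>1$. ∎

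It remains to turn a failed inequality into a separation. We amplify the gap by taking direct powers of the group, and store hard instances in a relation that keeps all the symmetries.

**Main Theorem.** *Under any semantics satisfying supra-ASP and epistemic splitting, the following hold for every profile $\lambda$.*

1. *If $\lambda\trianglelefteq\mu$, then every program of profile $\lambda$ is simulated by a program of profile $\mu$.*
2. *There are a signature $\sigma$ and a program $\Pi^\lambda$ of profile $\lambda$ with the following property. If the class of $\sigma$-databases defined by $\Pi^\lambda$ is also defined by a program with a profile $\mu$ that does not dominate $\lambda$, then the polynomial hierarchy collapses to $\Sigma_4^p$.*

*Proof.* For part 1, Lemma 3 shows that every $\lambda$-bounded score is $\mu$-bounded. Apply both directions of Theorem 3, with $\omega$ the set of all program predicates of the given program. We prove part 2 in three steps.

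*Step 1: the program.* Let $L_0$ be a $\Sigma_2^p$-complete set of bit strings, and let $L=\{x10^i\mid x\in L_0,\ i\ge0\}$ be its padded version. Put $s=2|\lambda|$. The signature $\sigma$ consists of a $2s$-ary predicate $\preceq$ and an $s$-ary predicate *bit*.

If $\preceq$ is a total preorder on the $s$-tuples of $D$, let $w(D)$ be the string with one bit for each equivalence class, in increasing order. That bit is $1$ iff the class meets the relation *bit*. For other databases, let $w(D)$ be empty.

Cut from the beginning of $w(D)$ exactly $\mathrm{orb}_\lambda(D)$ consecutive blocks of length $\lfloor|w(D)|/\mathrm{orb}_\lambda(D)\rfloor$. Let $h(D)$ be the number of blocks that belong to $L$. To verify $h(D)\ge j$, compute the blocks using Lemma 2, guess $j$ of them and verify their membership. So $h$ is a $\lambda$-bounded score. By Theorem 3, some program $\Pi^\lambda$ of profile $\lambda$ defines the class of databases on which $h$ is odd.

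Suppose that a program of profile $\mu$ defines the same class and that $\mu$ does not dominate $\lambda$. Theorem 3 gives a score $g$ and a constant $C$ such that, for all $D$,
$$g(D)<C\cdot\mathrm{orb}_\mu(D)\qquad\text{and}\qquad g(D)\equiv h(D)\pmod 2 .$$

*Step 2: the databases.* By Lemma 3, some group $G$ on a finite set $\Omega$ has
$$a:=\mathrm{orb}_\lambda(G)>\mathrm{orb}_\mu(G)=:b .$$
In particular, $a\ge2$. The profile $(s)$ dominates the concatenation of $\lambda$ with itself, so the same lemma gives $c:=\mathrm{orb}_s(G)\ge a^2\ge2a$.

Let $G^m$ act on $\Omega^m$ coordinatewise. An orbit of $r$-tuples under $G^m$ is a sequence of $m$ orbits of $r$-tuples under $G$. Hence $\mathrm{orb}_r(G^m)=\mathrm{orb}_r(G)^m$. Fix an order on the $G$-orbits of $s$-tuples, and order the $c^m$ orbits of $s$-tuples under $G^m$ lexicographically.

For a string $w$ of length $c^m$, define a database $D_m(w)$ with domain $\Omega^m$. The relation $\preceq$ compares $s$-tuples by their orbits, and *bit* is the union of the orbits at whose position $w$ has a $1$. Then $w(D_m(w))=w$, and the database can be constructed in time $2^{O(m)}$.

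Every element of $G^m$ is an automorphism of $D_m(w)$, so $\mathrm{orb}_\mu(D_m(w))\le b^m$. Conversely, every automorphism preserves each class of the finite total preorder $\preceq$. The two groups thus have the same orbits on $s$-tuples. Repeating a coordinate shows that they also have the same orbits on shorter tuples. Therefore $\mathrm{orb}_\lambda(D_m(w))=a^m$.

Put $A=a^m$ and $\ell=\lfloor(c/a)^m\rfloor\ge2^m$. Choose $m_0$ so that, for all $m\ge m_0$, we have $Cb^m\le A$ and $L$ contains a string of length $\ell$. For such $m$ and strings $x_1,\dots,x_A$ of length $\ell$, define
$$f(x_1,\dots,x_A)=g\big(D_m(x_1\cdots x_A0\cdots0)\big).$$
This function has three properties:

- (i) its values lie in $\{0,\dots,A-1\}$;
- (ii) its parity is that of the number of indices $i$ with $x_i\in L$;
- (iii) the condition $f(x_1,\dots,x_A)\ge j$ is in $\Sigma_2^p$, uniformly in $m$.

*Step 3: the collapse.* We adapt the hard/easy argument. Fix $m\ge m_0$. The strings $x$, $y_i$ and $z_i$ below have length $\ell$. For a sequence $\bar y=(y_1,\dots,y_j)$ of strings outside $L$, with $0\le j\le A$, put
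$$H(\bar y)=\max\{f(y_1,\dots,y_j,z_{j+1},\dots,z_A)\mid z_{j+1},\dots,z_A\in L\}.$$
By (ii), $H(\bar y)$ has the parity of $A-j$. Call $\bar y$ *descending* if
$$H()>H(y_1)>\dots>H(y_1,\dots,y_j).$$
The empty sequence is descending. Take a descending sequence $\bar y$ of greatest length $j$. By (i), $j<A$. We claim that, for every $x$,
$$x\notin L\iff f(\bar y,x,z_{j+2},\dots,z_A)>H(\bar y)\ \text{ for some }z_{j+2},\dots,z_A\in L.\tag{3}$$
If $x\in L$, the right-hand side fails by the definition of $H(\bar y)$. If $x\notin L$, then $H(\bar y,x)$ is not smaller than $H(\bar y)$, because $\bar y$ has greatest length. The two values have different parities, so $H(\bar y,x)>H(\bar y)$. This proves (3).

Given $m$, $\bar y$ and $H(\bar y)$ as advice, the right-hand side of (3) is a $\Sigma_2^p$ condition, by (iii) and because $L\in\Sigma_2^p$. To test that a string $u$ of length $n$ is outside $L_0$, take the least $m\ge m_0$ with $2^m>n$ and apply (3) to $x=u10^{\ell-n-1}$. The advice depends only on $n$, and all objects involved have size $2^{O(m)}=n^{O(1)}$. Hence $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$, and Theorem 2 applies. ∎

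Some complexity assumption is needed to separate profiles. If $\Sigma_2^p=\Pi_2^p$, a decoder can compute any of our scores by itself. The constant score $0$ then suffices in Theorem 3, and all profiles have the same power.

## 7 Applying dominance to the number of splits

We can now answer the question from the introduction. A *subjective constraint* is a rule with an empty head and only subjective literals in its body.

**Corollary 2 (One split suffices).** *Every program of profile $\lambda$ is simulated by a program of profile $(|\lambda|)$. The class it defines is also defined by an objective program together with subjective constraints on predicates of arity $|\lambda|$.*

*Proof.* Put $r=|\lambda|$. The first claim holds because $\lambda\trianglelefteq(r)$.

For the second, Theorem 3 and Lemma 3 give a score $h(D)<C\cdot\mathrm{orb}_r(D)$ that is odd exactly on the class. Take two families $u_e$ and $v_e$, for $0\le e<C$, of $r$-ary predicates. Number the atoms of each family as in Section 5.2. By Lemma 1, there is an objective program with one output for each $x\le h(D)$. That output consists of the $u$-atoms whose number is even and at most $x$, and the $v$-atoms whose number is less than $x$. Add the constraints
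$$\bot\leftarrow\mathbf{M}\,u_e(\bar X),\ \mathrm{not}\ \mathbf{M}\,v_e(\bar X)\qquad(0\le e<C).$$
An instance is violated iff its atoms have number $h(D)$ and this number is even. Atoms with that number exist, so there is a world view iff $h(D)$ is odd. ∎

The increase in arity cannot in general be avoided.

**Corollary 3.** *Assume that the polynomial hierarchy does not collapse, and let $r,k\ge1$.*

1. *Some class defined with profile $(r+1)$ is not defined with any profile whose entries are at most $r$, however long.*
2. *Among profiles whose entries all equal $r$, length $k+1$ defines strictly more classes than length $k$.*

*Proof.* Apply the Main Theorem. Dominance fails at $\mathrm{top}_1$ in the first case and at $\mathrm{top}_{k+1}$ in the second. ∎

The first separation is caused by symmetry. It disappears on *ordered* databases, in which a distinguished predicate linearly orders the domain.

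**Corollary 4.** *On ordered databases, all programs of profile $\lambda$ can be simulated with profile $\mu$ if $|\lambda|\le|\mu|$. Unless the polynomial hierarchy collapses, this condition is also necessary.*

*Proof.* An ordered database with $n$ elements has $\mathrm{orb}_\lambda=n^{|\lambda|}$. If $|\lambda|\le|\mu|$, a $\lambda$-bounded score becomes $\mu$-bounded when we reset it to $0$ on all other databases, and Theorem 3 applies. If $|\lambda|>|\mu|$, repeat the proof of the Main Theorem with $G$ the trivial group on two points, adding the lexicographic order to each $D_m(w)$. ∎

## 8 Conclusions

We have determined what each layer contributes to a function-free, stratified epistemic program, under any semantics satisfying supra-ASP and epistemic splitting. A layer queried through $r$-ary predicates is worth $\log_2\mathrm{orb}_r(D)$ calls to a $\Sigma_2^p$ oracle, up to an additive constant. These contributions add up, and the inequalities between them that hold for all permutation groups are exactly those given by dominance. Table 1 illustrates the resulting translations.

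| Change of profile | Example | All databases | Ordered databases |
|---|---|:-:|:-:|
| Reorder the layers | $(1,2)\to(2,1)$ | ✓ | ✓ |
| Merge two layers | $(1,1)\to(2)$ | ✓ | ✓ |
| Concentrate the arities | $(2,2)\to(3,1)$ | ✓ | ✓ |
| Even out the arities | $(3,1)\to(2,2)$ | ✗ | ✓ |
| Divide a layer | $(2)\to(1,1)$ | ✗ | ✓ |
| Drop a layer | $(1,1)\to(1)$ | ✗ | ✗ |

*Table 1. Whether all programs of one profile can be simulated in another. Negative entries assume that the polynomial hierarchy does not collapse.*

Two questions remain open. First, our translations use disjunction even when the original program does not, because numbering the orbits takes an NP oracle. We do not know whether non-disjunctive programs obey the same law among themselves. Second, the separating databases have relations whose arity grows with $\lambda$. Over a fixed signature, such as that of graphs, further translations might exist.
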